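# Deterministic $K$-Identification When the Fading Is Neither Slow Nor Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic $K$-identification (DKI) over the power-constrained Gaussian channel whose gain changes arbitrarily inside a compact set $\mathcal G\subset(0,\infty)$. The decoder does not know the gains, errors are worst-case over them, and $\log K=n^{o(1)}$ at codeword length $n$. The optimal codebook size $M$ then depends on the fine geometry of $\mathcal G$. If $\mathcal G$ has positive measure, then $\log M=n\log\log n+O(n)$, contrary to the conjecture that every continuous-alphabet channel has the scale $n\log n$. Every scale $n(\log n)^\beta$ with $0<\beta<1$ also occurs, and we characterize the sets that retain $n\log n$. In that scale, the pessimistic capacity is $1/2$ for finite $\mathcal G$ and at most $1/6$ for infinite $\mathcal G$. A countable set attains $1/6$ and has optimistic capacity $1/2$. If $\mathcal G$ has positive measure and the gain is constant on blocks of fixed length $T\ge2$, the capacity is $(T-1)/(2T)$.

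## 1 Introduction

In event-triggered wireless systems, a receiver often needs only to decide whether the sent message is one that concerns it. This is the identification problem of Ahlswede and Dueck [2]. In Ahlswede's $K$-identification problem [3], the receiver asks whether the message belongs to a target set of size $K$. Over Gaussian fading channels, deterministic identification codes can have $2^{(n\log n)R}$ codewords [4]. All capacities below refer to this scale.

Salariseddigh, Spahovic and Deppe [1] studied DKI for slow fading with channel side information (CSI) at the decoder. Their error probabilities are suprema over a set $\mathcal G$ of gains. For $K=n^\kappa$ with $0\le\kappa<1$, they placed the capacity between $(1-\kappa)/4$ and $1+\kappa$, provided that $\mathcal G$ is bounded away from zero. They proposed an extension to fast fading and asked whether the pessimistic and optimistic capacities coincide. They also stated a *continuous alphabet conjecture*: the scale $2^{(n\log n)R}$ should hold for all continuous-alphabet channels, with or without memory.

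Other work on Gaussian channels with $K=1$ supports this picture. Without fading, the upper bound was lowered to $1/2$ [5], and the achievable rate was raised to $3/8$ [6] and then to $1/2$ [7]. Without CSI, rate $1/4$ per real dimension is achievable for slow fading [8]. It is also achievable for i.i.d. fading with a known law of nonzero mean and finite fourth moment [5].

We determine how far the scale of [1] extends when its worst-case criterion is kept, but the gain varies and is not observed. The closest earlier model is that of Ahlswede and Cai [9], who treat arbitrarily varying channels with finite alphabets, where codebooks are at most exponential. Colomer, Deppe, Boche and Winter [10, 11] bound the capacities of finite-output memoryless channels by Minkowski dimensions. Their results already allow slower scales and unequal capacities when the set of output distributions is thin or irregular. In our model the input alphabet is the real line, and each fixed gain gives an ordinary Gaussian channel. The loss comes entirely from the uncertainty about the gains.

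### 1.1 Contributions

All results assume a compact set $\mathcal G\subset(0,\infty)$, no CSI, worst-case errors, and $\log K=n^{o(1)}$. The last condition covers every polynomial $K$.

- **Codebook Scale.** An arbitrarily short interval of gains reduces $\log M$ to $n\log\log n+O(n)$. The conjecture of [1] therefore fails for fast fading under the error criterion of [1]. Explicit countable sets give all the scales $n(\log n)^\beta$, $0<\beta<1$, with exact leading constants.
- **Criterion.** The pessimistic capacity is positive exactly when a geometric clustering exponent of $\mathcal G$ is finite.
- **Capacity Gap.** No set $\mathcal G$ has pessimistic capacity strictly between $1/6$ and $1/2$, and both endpoints occur. The pessimistic and optimistic capacities can differ.
- **Coherence Length.** A gain that stays constant for two symbols restores the scale $n\log n$. For sets of positive measure, we find the capacity at every fixed coherence length.
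- **Techniques.** The converse makes two codewords indistinguishable by matching moments of their faded versions. The decoders estimate polynomials adapted to $\mathcal G$.

Moment matching and unbiased polynomial estimation are standard in statistics [14, 15], and the exponent $1/6$ also governs the estimation of two merging mixture components [16]. Our third code adapts the layered projection idea of [6, 7]. The expressions $\log\log n$ and $1-1/T$ have analogues in noncoherent transmission at high signal-to-noise ratio [12, 13].

### 1.2 Organization

Section 2 defines the channel and the codes. Section 3 states the results and gives the achievability and converse proofs. Section 4 lists open questions. Three lemmas are proved in the appendices.

### 1.3 Notations

Logarithms are binary, but the divergence $\mathrm D(\cdot\|\cdot)$ is in nats. We write $[\![M]\!]=\{1,\dots,M\}$, $t^+=\max(t,0)$, and $\|\cdot\|$ for the Euclidean norm. For a real polynomial $f$, the norm $|f|_1$ is the sum of the absolute values of its coefficients. It satisfies $|fh|_1\le|f|_1|h|_1$. A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$. Unnumbered constants $c,C>0$ do not depend on $n$ and may change between occurrences.

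## 2 System Model and Preliminaries

### 2.1 System Model

Let $\mathcal G\subset(0,\infty)$ be nonempty and compact, with $\gamma=\min\mathcal G$ and $\Gamma=\max\mathcal G$. The channel is
$$Y_t=g_tx_t+Z_t,\qquad t\in[\![n]\!],$$
where the $Z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Inputs satisfy $\|\mathbf x\|^2\le nP$ for a fixed $P>0$.

Fix a coherence length $T\ge1$. A sequence $\mathbf g\in\mathcal G^n$ is *admissible* if it is constant on consecutive blocks of $T$ symbols, the last of which may be shorter. For $T=1$, every sequence is admissible. Both terminals know $\mathcal G$, and neither knows $\mathbf g$.

### 2.2 DKI Coding Without CSI

**Definition 1.** An $(n,M,K,e_1,e_2)$ DKI code, with $M>K\ge1$, consists of codewords $\mathbf c_i$ that satisfy the power constraint and measurable sets $\mathcal D_i\subset\mathbb R^n$, for $i\in[\![M]\!]$. For a target set $\mathbb K\subset[\![M]\!]$ of size $K$, put $\mathcal D_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathcal D_j$. For every such $\mathbb K$ and every admissible $\mathbf g$, we require
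$$\Pr(\mathbf Y\notin\mathcal D_{\mathbb K}\mid\mathbf c_i,\mathbf g)\le e_1\quad(i\in\mathbb K),\qquad \Pr(\mathbf Y\in\mathcal D_{\mathbb K}\mid\mathbf c_i,\mathbf g)\le e_2\quad(i\notin\mathbb K).$$

Throughout, $e_1,e_2>0$ are fixed and $\Delta=1-e_1-e_2>0$. The size $K=K(n)$ satisfies $\log K=O(n^c)$ for every $c>0$, which we abbreviate as $\log K=n^{o(1)}$. Let $M_T(n)$ be the largest code size. The pessimistic and optimistic capacities are
$$\underline{\mathbb C}_T=\liminf_{n\to\infty}\frac{\log M_T(n)}{n\log n},\qquad \overline{\mathbb C}_T=\limsup_{n\to\infty}\frac{\log M_T(n)}{n\log n}.$$
Our bounds on them do not depend on $e_1,e_2$, so they also apply to capacities defined with arbitrarily small errors, as in [1].

**Remark 1.** Send two distinct messages through any two random admissible gain sequences that are independent of the noise. Let $Q,Q'$ be the output laws. Some target set contains the first message and omits the second, and the error bounds survive averaging over the gains. Thus $Q$ and $Q'$ have total variation distance at least $\Delta$, and Pinsker's inequality gives
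$$\mathrm D(Q\|Q')\ge2\Delta^2.\tag{1}$$
Our converses use the decoder only through (1). They therefore hold even if $\mathcal D_{\mathbb K}$ is not required to be a union.

## 3 DKI Capacity Without CSI

### 3.1 Main Results

**Theorem 1.** If $\mathcal G$ has positive Lebesgue measure, then
$$\log M_1(n)=n\log\log n+O(n),\qquad \underline{\mathbb C}_T=\overline{\mathbb C}_T=\frac{T-1}{2T}\quad(T\ge2).$$
The lower bounds hold for every $\mathcal G$.

To describe thinner sets, define
$$\Phi(\eta)=\min\frac1{k!}\prod_{j=1}^k|g_j-g_0|^2,\qquad a(\mathcal G)=\limsup_{\eta\to0}\frac{\log\Phi(\eta)}{\log\eta}.$$
The minimum is over all $k\ge0$ and all distinct $g_0,\dots,g_k\in\mathcal G$, in any order, that form an $\eta$-separated set. Since $0<\Phi\le1$, the *clustering exponent* $a(\mathcal G)$ lies in $[0,\infty]$.

**Theorem 2.** For every $\mathcal G$,
$$\underline{\mathbb C}_1\le\frac1{2+2a(\mathcal G)}.$$
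Moreover, $\underline{\mathbb C}_1>0$ if and only if $a(\mathcal G)<\infty$.

**Theorem 3.**

1. If $\mathcal G$ is finite, then $\underline{\mathbb C}_1=\overline{\mathbb C}_1=1/2$.
2. If $\mathcal G$ is infinite, then $\underline{\mathbb C}_1\le1/6$.
3. There is a countable compact set $\mathcal G^*$ with $\underline{\mathbb C}_1=1/6$ and $\overline{\mathbb C}_1=1/2$.

**Theorem 4.** Let $p>0$ and $\mathcal G=\{1\}\cup\{1+2^{-j^p}:j\ge1\}$. Then
$$\log M_1(n)=(1+o(1))\,n\left(\frac{p+1}{4}\log n\right)^{p/(p+1)}.$$

The lower bounds are proved in Section 3.2 and the upper bounds in Section 3.3.

**Remark 2.** Two special cases relate these results to [1].

- **Slow fading.** Constant gain sequences are admissible for every $T$. Letting $T$ grow in Theorem 1 shows that, for compact $\mathcal G\subset(0,\infty)$, the channel of [1] supports every rate below $1/2$, for every $\kappa$ and even without CSI. Theorem 3 for a single gain gives the matching converse. For a single gain and $K=1$, this value is due to [5, 7].
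- **Almost slow fading.** The set $\mathcal G=[g,(1+\varepsilon)g]$ describes a known gain with a small unobserved fluctuation. For $T=1$ and any $\varepsilon>0$, the capacity is zero.

### 3.2 Achievability

The argument has two steps.

- **Step 1:** We show that the decoder can estimate averages of polynomials of the noiseless output.
- **Step 2:** We build three codebooks for which such averages distinguish the target from all other codewords, whatever the gains are.

#### 3.2.1 Normalization and Decoding Statistic

Rescaling the input and output changes only $\sigma$, so we assume $P=4$. Every word in $[0,2]^n$ then meets the power constraint.

Call a sequence of codebooks with sets $\mathcal D_j$ *reliable* if, for some $c>0$ and all large $n$,
$$\Pr(\mathbf Y\notin\mathcal D_i\mid\mathbf c_i,\mathbf g)\le e^{-n^c},\qquad \Pr(\mathbf Y\in\mathcal D_j\mid\mathbf c_i,\mathbf g)\le e^{-n^c}$$
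for all $i\ne j$ and all admissible $\mathbf g$. The union decoder then has both errors at most $Ke^{-n^c}\to0$. In each application below, $M\ge2^n>K$ for large $n$. It therefore suffices to construct reliable codes.

We also use the Gilbert bound. Greedy selection gives a $q$-ary code of length $N$ and Hamming distance at least $\delta N$ whose size is at least
$$q^{(1-\delta)N}2^{-N}.\tag{2}$$

**Lemma 1.** There is a constant $C_1=C_1(\Gamma,\sigma,T)$ with the following property. Let $f_1,\dots,f_N$ be polynomials in $T$ variables, of degree at most $D$ and with $|f_t|_1\le B$, where $D\ge1$. For each $s>0$, there is a statistic $S$ of the noisy blocks $\mathbf z_t+\mathbf Z_t$ such that, for all $\mathbf z_1,\dots,\mathbf z_N\in[0,2\Gamma]^T$,
$$\Pr\Big(\Big|S-\frac1N\sum_tf_t(\mathbf z_t)\Big|\ge s\Big)\le2\exp\Big(-\frac{Ns^2}{B^2(C_1D)^D}\Big).$$

*Proof.* Let $\mathbf W\sim\mathcal N(0,\sigma^2I_T)$ be independent of the noise. Define the real polynomial $\hat f_t(\mathbf y)=\mathbb Ef_t(\mathbf y+\mathrm i\mathbf W)$, and put $U_t=\hat f_t(\mathbf z_t+\mathbf Z_t)$. The coordinates of $\mathbf Z_t+\mathrm i\mathbf W$ are independent and rotation invariant in the complex plane. Every nonconstant monomial in them has mean zero, so $\mathbb EU_t=f_t(\mathbf z_t)$. Jensen's inequality and the Gaussian moment bound give
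$$\mathbb EU_t^2\le B^2\,\mathbb E\big(1+\|\mathbf z_t\|+\|\mathbf Z_t\|+\|\mathbf W\|\big)^{2D}\le B^2(CD)^D=:V.$$

In the manner of [17], let $\psi(u)=\max(-1,\min(u,1))$, so that $e^{\pm\psi(u)}\le1\pm u+u^2$ for all real $u$. Put $\lambda=s/(2V)$ and $S=(\lambda N)^{-1}\sum_t\psi(\lambda U_t)$. Then
$$\mathbb Ee^{\pm\psi(\lambda U_t)}\le\exp\big(\pm\lambda f_t(\mathbf z_t)+\lambda^2V\big).$$
By independence and Markov's inequality, each tail is at most $\exp(-N\lambda s+N\lambda^2V)=\exp(-Ns^2/(4V))$. Take $C_1=4C$. ∎

#### 3.2.2 Geometric Amplitudes

We prove the first lower bound of Theorem 1. Here $T=1$ and $\mathcal G$ is arbitrary.

**Codebook Construction.** Let $J=\lfloor(\log n)/8\rfloor$ and $b=(\Gamma^2+2)/\gamma^2$. At least $J^n/(nJ)$ vectors $\mathbf j\in[\![J]\!]^n$ share one coordinate sum. Among them, greedily select vectors at pairwise $\ell_1$-distance greater than $2bn$. The number of integer points in an $\ell_1$-ball of this radius is at most
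$$2^{2bn}\sum_{\mathbf d\in\mathbb Z^n}2^{-\|\mathbf d\|_1}=4^{bn}3^n.$$
Hence $\log M\ge n\log\log n-O(n)$.

**Encoding.** The vector $\mathbf j$ is sent as $x_t=2^{-j_t}$.

**Decoding.** For the target $\mathbf x$, apply Lemma 1 with $f_t(z)=z^2/x_t^2$ and $s=1$. Accept if $S\le\Gamma^2+1$.

**Error Analysis.** If the target is sent, the noiseless average is at most $\Gamma^2$. If $\mathbf j'\ne\mathbf j$ is sent, equality of the coordinate sums gives $\sum_t(j_t-j'_t)^+>bn$. Since $4^d\ge d^+$, the noiseless average is then at least
$$\frac{\gamma^2}n\sum_t4^{j_t-j'_t}\ge\gamma^2b=\Gamma^2+2.$$
As $|f_t|_1\le4^J\le n^{1/4}$, both errors are at most $2e^{-c\sqrt n}$. The code is reliable.

#### 3.2.3 Codes From a Separating Polynomial

**Lemma 2.** Let $T=1$, and fix $\delta\in(0,1)$ and $c>0$. Suppose that for each large $n$ there are $\zeta>0$, integers $\nu,D\ge1$, and a polynomial $F\ge0$ of degree at most $D$ such that:

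1. $\mathcal G$ is covered by $\nu$ intervals of length $\zeta$;
2. $F\le1$ on $\mathcal G$, and $F(u)\ge3/\delta$ whenever $u\in[0,2\Gamma]$ and $\operatorname{dist}(u,\mathcal G)\ge\zeta$;
3. $|F|_1^2(C_1D)^D\le n^{1-c}$.

Then there is a reliable code with
$$\log M\ge(1-\delta)\,n\log\frac{\gamma}{12\nu^2\zeta}-n.$$

*Proof.* Say that $x,x'\in[1,2]$ *conflict* if $|x'g-xg'|<2\zeta$ for some $g,g'\in\mathcal G$. Choose a representative in $\mathcal G$ from each covering interval that meets $\mathcal G$. A conflict implies $|x'g-xg'|<6\zeta$ for two representatives. Thus each $x$ conflicts with a set of measure at most $12\nu^2\zeta/\gamma$. A maximal alphabet in which distinct letters do not conflict therefore has at least $\gamma/(12\nu^2\zeta)$ letters. Apply (2) over this alphabet.

For the target $\mathbf x$, use Lemma 1 with $f_t(z)=F(z/x_t)$ and $s=1$, and accept if $S\le2$. Note that $|f_t|_1\le|F|_1$. If $\mathbf x$ is sent, the noiseless average is at most $1$. If $\mathbf x'\ne\mathbf x$ is sent, then $\operatorname{dist}(g_tx'_t/x_t,\mathcal G)\ge\zeta$ in at least $\delta n$ positions, so the average is at least $3$. Both errors are at most $2e^{-n^c}$. ∎

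**Lemma 3.** Suppose that $a(\mathcal G)<\infty$. There is a constant $B_0>0$ such that, as $\eta\to0$, the set $\mathcal G$ is covered by $O(\log(1/\eta))$ intervals of length $\sqrt\eta$, and there is a polynomial $F\ge0$ of degree at most $D=D(\eta)$ with
$$F\le1\text{ on }\mathcal G,\qquad |F|_1^2(C_1D)^D\le\eta^{-B_0},$$
and $F(u)\ge6$ whenever $u\in[0,2\Gamma]$ and $\operatorname{dist}(u,\mathcal G)\ge\sqrt\eta$.

The proof is in Appendix A.

**Positivity in Theorem 2.** Apply Lemmas 2 and 3 with $\eta=n^{-1/(2B_0)}$, $\zeta=\sqrt\eta$ and $\delta=1/2$. This gives $\underline{\mathbb C}_1\ge1/(8B_0)$.

**Lower bound in Theorem 4.** Write $\rho_j=2^{-j^p}$ and $g_j=1+\rho_j$. Since $(j+1)^p-j^p\ge p/(j+1)$, there is $c_p\in(0,1)$ with $\rho_j-\rho_{j+1}\ge c_p\rho_j/j$ for all $j$. We will use the two estimates
$$\operatorname{dist}(g_j,\mathcal G\setminus\{g_j\})\ge\frac{c_p\rho_j}{j},\qquad \sum_{j=1}^k\log\frac1{\rho_j}=(1+o(1))\frac{k^{p+1}}{p+1}.\tag{3}$$
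Fix $\varepsilon\in(0,1)$ and set
$$k=\Big\lfloor\Big(\frac{(1-\varepsilon)(p+1)}4\log n\Big)^{1/(p+1)}\Big\rfloor,\qquad m=\lfloor(1-\varepsilon)k\rfloor,\qquad F(u)=\prod_{j=1}^k\Big(\frac{u-g_j}{\rho_j}\Big)^2.$$
We check Lemma 2 with $\delta=\varepsilon$, $\zeta=\rho_m$ and $\nu=m$. The interval $[1,g_m]$ and the points $g_1,\dots,g_{m-1}$ cover $\mathcal G$. The polynomial $F$ vanishes at $g_1,\dots,g_k$ and is at most $1$ on $[1,g_k]$, so $F\le1$ on $\mathcal G$.

Now let $\operatorname{dist}(u,\mathcal G)\ge\rho_m$, and consider the ratios $|u-g_j|/\rho_j$.

- For $j>m$, the ratio is at least $2^{j^p-m^p}$.
- For a point nearest to $u$ among $g_1,\dots,g_m$, it is at least $\rho_m$.
- For every other $j\le m$, it is at least $c_p/(2k)$, by (3) and the triangle inequality.

Consequently,
$$\tfrac12\log F(u)\ge\sum_{j=m+1}^k(j^p-m^p)-k^p-k\log\frac{2k}{c_p}.$$
The sum is of order $k^{p+1}$, so $F(u)\ge3/\varepsilon$ for large $n$.

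Finally, $|F|_1\le9^k\prod_{j\le k}\rho_j^{-2}$ and $k\log k=o(\log n)$. By (3), $|F|_1^2(2C_1k)^{2k}\le n^{1-\varepsilon+o(1)}$. Lemma 2 gives $\log M\ge(1-\varepsilon-o(1))\,nm^p$. Letting $\varepsilon\to0$ proves the bound.

#### 3.2.4 Layered Codes

Use $N=\lfloor n/T\rfloor$ blocks, and send zero in any remaining positions. Each block carries a parameter $\theta\in[0,1]^m$. For $T=1$, let $m=1$ and send $x(\theta)=1+\theta$. For $T\ge2$, let $m=T-1$ and send $x(\theta)=(1,\theta)$.

Fix $\varepsilon\in(0,1/2)$ and an integer $q\ge2$, and put $\delta=\varepsilon/(10q^2)$. Call a scale $r\in(0,1]$ *usable* if there are polynomials $f_{\theta,i}$, for $\theta\in[0,1]^m$ and $i\in[\![m]\!]$, of degree at most $D$ and norm at most $B$, such that
$$\big|f_{\theta,i}(g\,x(\theta'))-(\theta'_i-\theta_i)\big|\le\frac{\delta r}4\tag{4}$$
for all $g\in\mathcal G$ and $\theta'\in[0,1]^m$ with $\|\theta'-\theta\|_\infty\le r$, and
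$$nr^2\ge n^\varepsilon B^2(C_1D)^D.\tag{5}$$
The polynomials, $B$ and $D$ may depend on $r$ and $n$.

**Lemma 4.** Let $r_\ell=(2q)^{1-\ell}$. For each large $n$, let $\Lambda$ be a set of at most $\log n$ positive integers $\ell$ for which $r_\ell$ is usable. Then there is a reliable code with
$$\log M\ge mN|\Lambda|\big((1-\varepsilon)\log q-2\big).$$

*Proof.* **Codebook Construction.** By (2), take a code in $\{0,\dots,q-1\}^{mN}$ of relative distance at least $\varepsilon$. A message selects one of its words $\mathbf d_\ell$ for each $\ell\in\Lambda$. Define
$$\boldsymbol\theta=\sum_{\ell\in\Lambda}\frac{r_\ell}q\mathbf d_\ell,\qquad \mathbf v_\ell=\frac1{r_\ell}\sum_{j\in\Lambda,\ j\ge\ell}\frac{r_j}q\mathbf d_j.$$
All their coordinates lie between $0$ and $(2q-2)/(2q-1)<1$. Keep a largest class of messages on which $\lfloor\|\mathbf v_\ell\|^2\rfloor$ is constant for each $\ell\in\Lambda$. This loses a factor of at most $(mN)^{|\Lambda|}\le2^{mN|\Lambda|}$, which gives the stated size.

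Suppose that two retained messages first differ in layer $\ell$. Then $\boldsymbol\theta'-\boldsymbol\theta=r_\ell(\mathbf v'_\ell-\mathbf v_\ell)$, so $\|\boldsymbol\theta'-\boldsymbol\theta\|_\infty\le r_\ell$. Later layers contribute less than $1/(2q)$ to each coordinate of $\mathbf v_\ell$ and $\mathbf v'_\ell$. Hence these vectors differ by at least $1/(2q)$ in at least $\varepsilon mN$ coordinates. For large $n$,
$$\langle\mathbf v_\ell,\mathbf v_\ell-\mathbf v'_\ell\rangle=\frac{\|\mathbf v_\ell-\mathbf v'_\ell\|^2+\|\mathbf v_\ell\|^2-\|\mathbf v'_\ell\|^2}2\ge\frac{\varepsilon mN}{8q^2}-\frac12\ge\delta mN.\tag{6}$$

**Encoding.** Split $\boldsymbol\theta$ into $\theta_1,\dots,\theta_N\in[0,1]^m$, and send $x(\theta_t)$ in block $t$.

**Decoding.** For the target $\boldsymbol\theta$ and each $\ell\in\Lambda$, take the polynomials of the scale $r_\ell$ and form
$$f_t=\frac1m\sum_{i=1}^m v_{\ell,t,i}\,f_{\theta_t,i}.$$
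Then $|f_t|_1\le B$. Let $S_\ell$ be the statistic of Lemma 1 with $s=\delta r_\ell/4$. Accept if $S_\ell>-\delta r_\ell/2$ for all $\ell\in\Lambda$.

**Error Analysis.** If the target is sent, (4) shows that the noiseless average in each layer is at least $-\delta r_\ell/4$. If another message is sent, (4) and (6) show that the average in the first differing layer is at most $-3\delta r_\ell/4$. By Lemma 1 and (5), both errors are at most $2|\Lambda|e^{-cn^\varepsilon}$. ∎

In each application below, the scales $r=n^{-y}$ are usable for $y$ in one or two disjoint subintervals of $[0,1/2]$. If these have total length at least $y_0$, we can take $|\Lambda|\ge y_0\log n/\log(2q)-2$. For large fixed $q$, Lemma 4 then gives
$$\frac{\log M}{n\log n}\ge\frac mT\,y_0\,\frac{(1-\varepsilon)\log q-2}{\log(2q)}-o(1).\tag{7}$$
We let $n\to\infty$, then $q\to\infty$, and then $\varepsilon\to0$.

**Lower bound in Theorem 1 for $T\ge2$.** By the Weierstrass theorem, choose a polynomial $h$ with $|gh(g)-1|\le\delta/4$ on $[\gamma,\Gamma]$. Put
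$$f_{\theta,i}(z_0,\dots,z_m)=(z_i-\theta_iz_0)\,h(z_0).$$
Its value at $g\,x(\theta')$ is $(\theta'_i-\theta_i)gh(g)$, so (4) holds for every $r$. The degree and norm are bounded independently of $n$. Thus all $y\in[0,1/2-\varepsilon]$ give usable scales, and (7) yields $(T-1)/(2T)$.

**Lower bound in Theorem 3 for finite $\mathcal G$.** Given a polynomial $H$, put $x=1+\theta$ and $f_\theta(z)=xH(z/x)$. Then $|f_\theta|_1\le2|H|_1$. Substituting $w=(\theta'-\theta)/x$ shows that (4) follows from
$$|H(g(1+w))-w|\le\delta r/8\qquad(g\in\mathcal G,\ |w|\le r).\tag{8}$$
For finite $\mathcal G$, Hermite interpolation gives a fixed $H$ with $H(g)=0$ and $H'(g)=1/g$ on $\mathcal G$. The left side of (8) is then at most $Cr^2$. All $y\in[\varepsilon,1/2-\varepsilon]$ give usable scales for large $n$, and (7) yields $1/2$.

**Lemma 5.** There is a decreasing sequence $1=\rho_0>\rho_1>\cdots$ with the following properties. Put $\mathcal G^*=\{1\}\cup\{1+\rho_j:j\ge1\}$ and $b_j=\log(1/\rho_j)$. For every $j\ge1$, we have $b_j\ge\max(2^{j^2},1/\rho_{j-1})$, and there is a polynomial $H_j$ of degree at most $3j$ with $|H_j|_1\le b_j\rho_j^{-2}$ and
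$$|H_j(g(1+w))-w|\le b_j\Big(\frac{w^2}{\rho_j}+\rho_{j+1}\Big)\qquad(g\in\mathcal G^*,\ |w|\le\rho_j).$$

The proof is in Appendix B.

**Lower bounds in Theorem 3 for $\mathcal G^*$.** By (5), (8) and Lemma 5, the polynomial $H_i$ makes $r$ usable whenever
$$\frac{16b_i\rho_{i+1}}\delta\le r\le\frac{\delta\rho_i}{16b_i},\qquad nr^2\ge4n^\varepsilon b_i^2\rho_i^{-4}(3C_1i)^{3i}.\tag{9}$$
For large $n$, let $j$ be the largest index with $b_j\le\log n$, and write $\rho_j=n^{-\alpha}$. Then $\rho_{j+1}<1/n$ and $\rho_{j-1}\ge1/\log n$. For $i\in\{j-1,j\}$, both $b_i$ and $(3C_1i)^{3i}$ are at most $\log n$. Hence $r=n^{-y}$ satisfies (9) in the two ranges
$$\varepsilon\le y\le\min(\alpha,\tfrac12)-\varepsilon\quad(i=j-1),\qquad \alpha+\varepsilon\le y\le\tfrac12-2\alpha-\varepsilon\quad(i=j).$$
Either range may be empty, but their total length is at least
$$\min(\alpha,\tfrac12)+(\tfrac12-3\alpha)^+-4\varepsilon\ge\tfrac16-4\varepsilon.$$
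Thus (7) gives $\underline{\mathbb C}_1\ge1/6$. Along $n=\lceil1/\rho_j\rceil$ we have $\alpha\to1$, so the first range eventually has length $1/2-2\varepsilon$. This gives $\overline{\mathbb C}_1\ge1/2$.

### 3.3 Converse Proof

We keep $P=4$ and again proceed in two steps.

- **Step 1:** We partition the possible inputs of a block into cells. Suitable gains make any two inputs in one cell produce output laws of divergence at most $\Delta^2/n$.
- **Step 2:** With gains chosen independently across blocks, divergences add. By (1), distinct messages must have distinct sequences of cells, and we count these sequences.

Put $\tau=\sigma\Delta/(\Gamma\sqrt n)$. Two noiseless blocks at distance at most $\Gamma\tau$ give divergence at most $\Delta^2/(2n)$.

**Upper bounds in Theorem 1.** The set $\log\mathcal G$ has positive measure. By Steinhaus's theorem, its difference set contains a neighborhood of zero. So there is $\omega>0$ such that every number in $[1,1+\omega]$ is a ratio of two elements of $\mathcal G$.

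Pad the codewords with zeros to $N=\lceil n/T\rceil$ full blocks. Let the ball $\|\mathbf x\|\le\tau/2$ in $\mathbb R^T$ be one cell. Cover the remaining blocks, whose norms are at most $2\sqrt n$, by $O(\log n)$ shells $r<\|\mathbf x\|\le(1+\omega)r$. Divide each shell according to the direction $\mathbf x/\|\mathbf x\|$, using sets of directions of diameter at most $\tau/((1+\omega)r)$. This takes at most $C(1+r/\tau)^{T-1}$ cells.

For $\mathbf x,\mathbf x'$ in the central cell, use equal gains. In any other cell, choose $g,g'\in\mathcal G$ with $g\|\mathbf x\|=g'\|\mathbf x'\|$. In both cases $\|g\mathbf x-g'\mathbf x'\|\le\Gamma\tau$, as required.

There are at most $(C\log n)^N$ sequences of shells. Give the central cell radius $0$. The inner radii of a codeword's shells then sum to at most $\sqrt{4nN}\le2N\sqrt T$. By the AM–GM inequality, each such sequence of shells contains at most $C^N(1+2\sqrt T/\tau)^{(T-1)N}$ sequences of cells. Therefore
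$$M_T(n)\le(C\log n)^N\,n^{(T-1)N/2}.$$
This proves both upper bounds and completes the proof of Theorem 1.

From now on $T=1$. For a thin set $\mathcal G$, the noiseless outputs of two nearby inputs may never coincide. Random gains can nevertheless make their first moments agree.

**Lemma 6.** There is a constant $C_2=C_2(\Gamma,\sigma)$ with the following property. Let $g_0,\dots,g_k\in\mathcal G$ be distinct and $\eta$-separated, and put $\Pi=\prod_{j=1}^k|g_j-g_0|$. Let $L\ge1$ and $0<x<x'\le L$, with $x'<(1+\eta/\Gamma)x$. Then there are random gains $G,G'\in\mathcal G$ such that the laws of $Gx+Z$ and $G'x'+Z$ have divergence at most
$$\Psi=e^{C_2L^2}(C_2L)^{8k+4}\,\frac{\eta^2\Pi^4}{(2k+1)!}.$$

The proof is in Appendix C.

**Lemma 7.** In the setting of Lemma 6, suppose that $\eta\le1$, $n\ge2$ and $n\Psi\le\Delta^2$. Then
$$\frac{\log M_1(n)}n\le\log\frac1\eta+\log\log n+\frac4{L^2}\log n+C,$$
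where $C$ does not depend on $k$, $\eta$ or $L$.

*Proof.* Partition $[-2\sqrt n,2\sqrt n]$ as follows.

- The interval $[-\tau/2,\tau/2]$ is one cell.
- The other inputs with $|x|\le L$ are split by sign into half-open geometric cells of ratio $1+\eta/\Gamma$. There are at most $C(\log n)/\eta$ of these.
- The remaining inputs are split into at most $Cn$ intervals of length at most $\tau$.

For cells of the second kind, use Lemma 6 and the symmetry $x\mapsto-x$. For the other cells, and for equal inputs, use equal gains. A codeword has at most $4n/L^2$ coordinates with $|x|>L$. Hence
$$M_1(n)\le2^n\Big(\frac{C\log n}\eta\Big)^n(Cn)^{4n/L^2}.\qquad∎$$

**Upper bound in Theorem 2.** Fix $L\ge1$ and $\varepsilon\in(0,1)$. For small $\eta$, choose points that attain $\Phi=\Phi(\eta)$. Then $\Pi^4/(2k+1)!\le\Phi^2$ and $\Phi\le\Gamma^{2k}/k!$. The second inequality shows that $(C_2L)^{8k}\Phi^\varepsilon$ is bounded uniformly in $k$. Thus $\Psi\le C_{L,\varepsilon}\,\eta^2\Phi^{2-\varepsilon}$.

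Apply Lemma 7 at $n=\lfloor\Delta^2/(C_{L,\varepsilon}\eta^2\Phi^{2-\varepsilon})\rfloor$, which tends to infinity as $\eta\to0$. Along a sequence of $\eta$ that attains the limit superior in $a(\mathcal G)$, we obtain
$$\underline{\mathbb C}_1\le\frac1{2+(2-\varepsilon)a(\mathcal G)}+\frac4{L^2}.$$
Let $\varepsilon\to0$ and $L\to\infty$. In particular, $\underline{\mathbb C}_1=0$ when $a(\mathcal G)=\infty$. This completes the proof of Theorem 2.

**Upper bounds in Theorem 3.** For any $\mathcal G$ and fixed $L$, apply Lemma 7 with $k=0$ and $\eta=c_L/\sqrt n$, where $c_L$ is small enough. This gives $\overline{\mathbb C}_1\le1/2+4/L^2$, and hence $\overline{\mathbb C}_1\le1/2$.

If $\mathcal G$ is infinite, it contains pairs of points at arbitrarily small distances $\eta$. For each such distance, $\Phi(\eta)\le\eta^2$. Thus $a(\mathcal G)\ge2$, and Theorem 2 gives $\underline{\mathbb C}_1\le1/6$. This completes the proof of Theorem 3.

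**Upper bound in Theorem 4.** Fix $\varepsilon>0$. Take $g_0=1$ and $g_j=1+2^{-j^p}$ for $1\le j\le k$, where
$$k=\Big\lceil\Big(\frac{(1+\varepsilon)(p+1)}4\log n\Big)^{1/(p+1)}\Big\rceil,\qquad L^2=\frac{\log n}{\log\log n}.$$
By (3), these points are $\eta$-separated with $\eta=c_p2^{-k^p}/k$, and $\Pi^4=n^{-1-\varepsilon+o(1)}$. Also $e^{C_2L^2}(C_2L)^{8k+4}=n^{o(1)}$, so $n\Psi\to0$. Lemma 7 gives
$$\log M_1(n)\le nk^p+O(n\log\log n).$$
Letting $\varepsilon\to0$ completes the proof of Theorem 4.

## 4 Summary and Future Directions

For slow fading, the shape of a compact gain set in $(0,\infty)$ has no effect on the DKI capacity when $\log K=n^{o(1)}$. If the gain can change at every symbol without being observed, that shape determines the codebook scale under worst-case errors. The scale $n\log n$ survives at all large lengths exactly when the clustering exponent is finite. A set of positive measure leaves only $n\log\log n$, and any infinite set costs at least two thirds of the pessimistic capacity.

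The following questions remain open.

- **Exact Capacity.** The bound $1/(2+2a(\mathcal G))$ is attained by finite sets, by $\mathcal G^*$, and whenever $a(\mathcal G)=\infty$. We have not determined whether it is always attained.
- **Linear Term.** For an interval of gains, the $O(n)$ term in Theorem 1 is undetermined.
- **Larger Target Sets.** Our converses compare only two codewords at a time. They do not show how the gap between $1/6$ and $1/2$ changes when $\log K$ grows polynomially in $n$.

## Appendix A: Proof of Lemma 3

Fix $b>a(\mathcal G)$, so that $\Phi(\eta)\ge\eta^b$ for small $\eta$, and write $\ell=\log(1/\eta)$. Let $\{g_0,\dots,g_k\}$ be a maximal $\eta$-separated subset of $\mathcal G$. For every $i$,
$$\Gamma^{2k}\ge\prod_{j\ne i}|g_j-g_i|^2\ge k!\,\eta^b.\tag{10}$$
Hence $k\log(k+1)=O(\ell)$ and $k=o(\ell)$. The intervals $I_j=[g_j-\eta,g_j+\eta]$ cover $\mathcal G$, which proves the covering claim. Let $E$ be their union.

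Fix an integer $\lambda>2e^{b+2}$ and put $d=\lambda(k+1)-1$. Choose Fekete points $z_0,\dots,z_d\in E$, that is, points maximizing $\prod_{s<s'}|z_s-z_{s'}|$. By maximality, their Lagrange polynomials
$$L_s(u)=\prod_{s'\ne s}\frac{u-z_{s'}}{z_s-z_{s'}}$$
satisfy $|L_s|\le1$ on $E$. Set $F=(d+1)^{-1}\sum_sL_s^2$ and $D=2d$. Then $F\ge0$, and $F\le1$ on $\mathcal G$.

**Norm.** Interpolate $L_s$ at the $d+1$ points $g_j+h\eta/(2\lambda)\in E$, where $0\le j\le k$ and $0\le h<\lambda$. Two such points with the same $j$ are at least $\eta/(2\lambda)$ apart. Points with indices $i\ne j$ are at least $|g_i-g_j|/2$ apart. By (10), every denominator in the interpolation formula has absolute value at least $(\eta/(2\lambda))^{\lambda-1}(2^{-k}\eta^{b/2})^\lambda$. Every numerator has norm at most $(2+\Gamma)^d$. Thus $|L_s|_1\le\eta^{-O(1)}$. Since $D\log D=O(\ell)$, we get $|F|_1^2(C_1D)^D\le\eta^{-B_0}$ for some constant $B_0$.

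**Growth.** Let $u\in[0,2\Gamma]$ satisfy $\operatorname{dist}(u,\mathcal G)\ge\sqrt\eta$. Relabel the $g_j$ so that the distances $t_j=|u-g_j|\in[\sqrt\eta,2\Gamma]$ are nondecreasing, and put
$$\alpha_j=\frac2\ell\log\frac{2\Gamma}{t_j}\ge0.$$
For $j\ge1$ we have $t_j\ge|g_j-g_0|/2$. Hence (10) gives $\sum_j\alpha_j\le1+b+o(1)\le b+2$.

Assign each Fekete point to an interval that contains it, and let $m_j$ be the number assigned to $I_j$. Suppose that $z_s$ is assigned to $I_j$ and $z_{s'}\ne z_s$ to $I_i$. For small $\eta$, we have $|u-z_{s'}|\ge t_i/2$ and $|z_s-z_{s'}|\le3\max(t_i,t_j)$. If $i=j$, we also have $|z_s-z_{s'}|\le2\eta$. Therefore
$$\frac{|u-z_{s'}|}{|z_s-z_{s'}|}\ge\frac16\cdot\begin{cases}t_i/(2\Gamma),&i<j,\\ \eta^{-1/2},&i=j,\\ 1,&i>j.\end{cases}$$
Multiplying over $s'\ne s$ gives
$$\log|L_s(u)|\ge\frac\ell2\Big(m_j-1-\sum_{i<j}\alpha_im_i\Big)-d\log6.$$
For small $\eta$, we have $d\log6\le\ell/4$. Suppose that $\log|L_s(u)|\le\ell/4$ for every $s$. Then $m_j\le2+\sum_{i<j}\alpha_im_i$ for all $j$, including trivially those with $m_j=0$. By induction,
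$$m_j\le2\prod_{i<j}(1+\alpha_i)\le2e^{b+2}<\lambda.$$
This contradicts $\sum_jm_j=\lambda(k+1)$. So some $|L_s(u)|$ exceeds $\eta^{-1/4}$, and $F(u)\ge\eta^{-1/2}/(d+1)\ge6$ for small $\eta$. ∎

## Appendix B: Proof of Lemma 5

Suppose that $\rho_1,\dots,\rho_{j-1}$ have been chosen. Write $g_i=1+\rho_i$ and $\mathcal S=\{1,g_1,\dots,g_{j-1}\}$. Consider a candidate $\rho\in(0,\rho_{j-1}/2]$, and put $\bar g=1+\rho$. Implied constants below depend on the earlier choices but not on $\rho$.

Let $h$ be the polynomial of degree at most $2j-1$ with $h(g)=0$ and $h'(g)=1/g$ on $\mathcal S$. Define
$$Q(u)=(u-1)^2\prod_{1\le i<j}(u-g_i)^3,\qquad H=h+QA,\qquad A(u)=\alpha+\beta(u-\bar g),$$
where
$$\alpha=-\frac{h(\bar g)}{Q(\bar g)},\qquad \beta=\frac{1/\bar g-h'(\bar g)-\alpha Q'(\bar g)}{Q(\bar g)}.$$
Then $\deg H\le3j$, and $H(g)=0$ and $H'(g)=1/g$ on $\mathcal S\cup\{\bar g\}$. We have $|Q(\bar g)|\ge c\rho^2$, $Q'(\bar g)=O(\rho)$ and $h(\bar g)=O(\rho)$. It follows that $\alpha=O(1/\rho)$, $\beta=O(\rho^{-2})$ and $|H|_1=O(\rho^{-2})$.

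We bound $H''=h''+Q''A+2\beta Q'$ in two regions.

- If $|u-1|\le3\rho$, then $Q''=O(1)$, $Q'=O(\rho)$ and $A=O(1/\rho)$.
- If $|u-g_i|\le2\rho$ for some $1\le i<j$, the triple zero gives $Q''=O(\rho)$ and $Q'=O(\rho^2)$, while $A=O(\rho^{-2})$.

In both regions $H''=O(1/\rho)$. For $|w|\le\rho$, Taylor's theorem therefore gives
$$|H(g(1+w))-w|=O(w^2/\rho)\qquad(g\in\mathcal S\cup\{\bar g\}).$$
In the first region we also have $H'=O(1)$, because $H'(1)=1$. Comparing with the gain $1$ gives
$$|H(g(1+w))-w|=O(w^2/\rho+g-1)\qquad(1\le g\le\bar g).$$
Choose $\rho_j=\rho$ so small that $b_j$ exceeds $2^{j^2}$, $1/\rho_{j-1}$ and all these implied constants. Put $H_j=H$. Every point of $\mathcal G^*$ outside $\mathcal S\cup\{\bar g\}$ will lie in $[1,1+\rho_{j+1}]$, so the stated bounds follow. ∎

## Appendix C: Proof of Lemma 6

Since $(x'-x)\Gamma<x\eta$, the sets $\{xg_j\}$ and $\{x'g_j\}$ strictly interlace. List their union as $z_0<\dots<z_m$, where $m=2k+1$, and put $w_i=\prod_{l\ne i}(z_i-z_l)^{-1}$. The Hermite–Genocchi formula for divided differences states that, for every smooth $f$,
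$$\sum_iw_if(z_i)=\frac1{m!}\,\mathbb Ef^{(m)}(\xi).\tag{11}$$
Here $\xi$ is a random point of $[z_0,z_m]$ whose law does not depend on $f$.

The $w_i$ alternate in sign, and they sum to zero by (11). Put $W=\frac12\sum_i|w_i|$. The weights $|w_i|/W$ then define one probability law on $\{xg_j\}$ and another on $\{x'g_j\}$. Take these as the laws of $Gx$ and $G'x'$.

We have $W\ge|w_i|$ for every $i$. Apply this at the node $xg_0$, using $(x'-x)g_0\le L\eta$ and $|x'g_j-xg_0|\le2x|g_j-g_0|$ for $j\ge1$. This gives
$$W^{-1}\le L\eta\,(2L^2)^k\,\Pi^2\le(2L)^m\eta\,\Pi^2.\tag{12}$$

Let $\varphi$ be the noise density, and let $p_1,p_2$ be the two output densities. Applying (11) to $z\mapsto\varphi(y-z)$ gives
$$|p_1(y)-p_2(y)|=\frac{|\mathbb E\varphi^{(m)}(y-\xi)|}{W\,m!}.$$
Bound the divergence by the $\chi^2$-divergence, and apply Jensen's inequality to the numerator and to $1/p_2$. We obtain
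$$\mathrm D(p_1\|p_2)\le\int\frac{(p_1-p_2)^2}{p_2}\le\frac1{(W\,m!)^2}\max_{\xi,z\in[0,L\Gamma]}\int\frac{\varphi^{(m)}(y-\xi)^2}{\varphi(y-z)}\,dy.$$

Put $d=(\xi-z)/\sigma$. Let $U$ be standard normal and $\mathrm{He}_m$ the monic Hermite polynomial. Completing the square shows that the last integral equals $\sigma^{-2m}e^{d^2}\,\mathbb E\,\mathrm{He}_m(U+d)^2$. The identity $\mathrm{He}_m(U+d)=\sum_l\binom ml d^l\,\mathrm{He}_{m-l}(U)$ and orthogonality give
$$\mathbb E\,\mathrm{He}_m(U+d)^2=\sum_{l=0}^m\binom ml^2d^{2l}(m-l)!\le m!\,(1+d^2)^m.$$
Since $|d|\le L\Gamma/\sigma$, inequality (12) yields
$$\mathrm D(p_1\|p_2)\le e^{L^2\Gamma^2/\sigma^2}\Big(\frac{4L^2}{\sigma^2}\Big(1+\frac{L^2\Gamma^2}{\sigma^2}\Big)\Big)^m\frac{\eta^2\Pi^4}{m!}.$$
As $L\ge1$ and $4m=8k+4$, this is at most $\Psi$ for a suitable $C_2$. ∎
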